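\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\paradot}[1]{\par\medskip\noindent{\bf #1.}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\st}{\tilde\sigma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bl}{\boldsymbol{\ell}}

\begin{document}

\title{\bf The Sharp Minimax Risk of Piecewise Constant Regression
with Gaussian Noise and $o(n)$ Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine the minimax risk, including its leading constant, for
estimating a piecewise constant function with $k=o(n)$ segments from $n$
observations in independent Gaussian noise of variance $\s^2$. Under summed
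squared error it is $(2+o(1))\s^2\log\log n$ for $k=2$ and
$(2+o(1))\s^2\lfloor(k-1)/2\rfloor\log(n/k)$ for $k\ge3$. The latter follows
from a finer, non-asymptotic result. If the segment lengths are given up to
a factor of two, then for every $0<\eps\le1/4$ the minimax risk is
$(2+O(\eps))\s^2H+O(\eps^{-3}\s^2k\log\log(16n/k))$. Here $2H$ is the total
variation of the logarithms of the lengths, less two end corrections. One
Bayesian regression curve, computable in $O(n^2)$ operations, meets this
bound for all $k$ and all lengths at once. It uses a nearly scale-free prior
on lengths, a flat prior on levels, and a noise variance inflated by the
factor $1+\eps$. In contrast, for $3\le k=o(n)$, uniform priors on segment
number and boundaries with a fixed Gaussian or Cauchy level prior lose a
factor of at least $5/2-o(1)$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{secInt}

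We study how accurately a piecewise constant function with unknown segments
can be recovered from $n$ observations in independent Gaussian noise of
variance $\s^2$. Accuracy is measured by the risk, the expected sum of
squared errors. Hutter \cite{Hut} showed how to compute the posterior mean
of such a function, the Bayesian regression curve, in polynomial time. The
curve is optimal for functions drawn from the prior. How it compares with
other methods on other functions was left open. This leads to three
questions. What is the smallest risk that any method can guarantee? Which
feature of the segmentation determines it? Is it attained by a Bayesian
regression curve?

\paradot{Sharp minimax regression}
We show that the minimax risk over functions with at most $k$ segments is
\[
 (2+o(1))\,\s^2\log\log n\quad(k=2),\qquad
 (2+o(1))\,\s^2\Big\lfloor\frac{k-1}2\Big\rfloor\log\frac nk
 \quad(3\le k=o(n)).
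\]
The segment number is only a crude measure of difficulty. For segment
lengths $\ell_1,\dots,\ell_k$, the quantity that matters is
\begin{equation}\label{Htv}
 2H\;=\;\sum_{q=1}^{k-1}\Big|\log\frac{\ell_{q+1}}{\ell_q}\Big|
 -\log\frac{\ell_{\max}}{\ell_1}-\log\frac{\ell_{\max}}{\ell_k}.
\end{equation}
We define a regression curve with a nearly scale-free length prior, a flat
level prior and a slightly inflated noise variance (Section \ref{secMod}).
Its risk is at most $2\s^2H$, up to a factor arbitrarily close to one and a
remainder of order $\s^2k\log\log(16n/k)$ (Sections \ref{secQI} and
\ref{secUp}). To the same accuracy, no method can guarantee less, even if it
is told every length up to a factor of two (Section \ref{secLow}).
Maximizing $H$ gives the minimax risk for $k\ge3$, and a variant of the
argument handles $k=2$ (Section \ref{secMM}).

The prior matters. With the uniform priors of \cite{Hut} and a fixed
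Gaussian or Cauchy level prior, the worst-case risk for $3\le k=o(n)$ is at
least $5/2-o(1)$ times the minimax risk (Section \ref{secUni}). The rest of
that method can be kept: its quartile estimate of $\s$ is accurate enough
when $k=o(n)$, and its recursions compute our curve (Sections \ref{secHP}
and \ref{secAlg}). For $3\le k=o(n)$, piecewise polynomials of fixed degree
without continuity constraints have the same minimax risk to first order
(Section \ref{secExt}).

\paradot{Comparison to other work}
Risk bounds of order $\s^2k\log(en/k)$ are known for penalized least
squares \cite{BM,Leb,FG}. The closest work is by Gao, Han and Zhang
\cite{GHZ}. They found the minimax risk up to constant factors, namely
$\s^2\log\log n$ for $k=2$ and $\s^2k\log(en/k)$ for $k\ge3$. Shen, Han and
Han \cite{SHH} extended this to splines. Rates for Bayesian methods appear
in \cite{PR,LMS}. In particular, Liu, Martin and Shen \cite{LMS} obtain the
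order $\s^2k\log(en/k)$ for a posterior mean. The exponential weighting
bound of Leung and Barron \cite{LB} gives the explicit leading term
$4\s^2(k-1)\log(n/k)$, which is at least four times the true value.
Length-dependent bounds for total variation denoising \cite{GLCS} retain a
factor $\log(en/k)$ for equal lengths, where $H=0$.

The model for our result is the minimax risk $(2+o(1))\s^2m\log(n/m)$ for
vectors with $m$ non-zero entries, due to Donoho et al.\ \cite{DJHS}. Such a
vector has at most $2m+1$ segments, so the worst-case lower bound for
$k\ge3$ is essentially theirs. To our knowledge, the matching upper bound,
the constant for $k=2$, and both bounds in terms of $H$ are new. Sharp
constants are known for the different problem of \emph{detecting} an
interval or a change point \cite{DS,ADH,CW,VFLR}.

Several ingredients are borrowed. Inflating the variance is the
fractional-likelihood device of \cite{Zha,BPY}, also used in \cite{LMS}.
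Our length prior is a universal prior for integers in the sense of
\cite{Ris}. Priors of this kind are used for run lengths in coding
\cite{KR}. The iterated logarithm enters as it does in \cite{GHZ}. The
number $H$ is the total persistence \cite{ELZ} of the sequence of
log-lengths, and Section \ref{secLow} uses the corresponding pairing.

\paradot{Where the constant comes from}
Counting segmentations suggests a price of $2\s^2\log(n/k)$ per boundary.
But a large jump is easy to locate, and a small one need only be located
roughly, relative to the lengths of its two segments. What is expensive is a
group of short segments between two long ones, because it can hide in many
distinguishable positions. The number $H$ counts these groups over all
scales. We bound the risk by the log-ratio of two noise-free sums over
segmentations, and we bound this ratio by inserting approximate copies of
the true boundaries into an arbitrary segmentation.

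\section{The Model}\label{secMod}

\paradot{Setup}
We observe $y=f+\s\xi\in\mathbb R^n$, where $\xi_1,\dots,\xi_n$ are
independent standard normal. A \emph{segmentation} is a set
$\tau=\{0=t_0<\dots<t_K=n\}$ of integers. Its $K=K(\tau)$ segments are the
integer intervals $(t_{q-1},t_q]$. The orthogonal projection $\Pi_\tau$
replaces a vector by its average on each segment. Let $\F_k$ be the set of
$f$ that are constant on the segments of some $\tau$ with $K(\tau)\le k$.
Levels are unrestricted, and neighboring levels may coincide. We want the
\[
 \mbox{minimax risk:}\qquad
 \R(n,k):=\inf_g\sup_{f\in\F_k}\E\|g(y)-f\|^2 ,
\]
where the estimator $g$ may depend on $k$ and $\s$.

\paradot{Prior and posterior}
Fix $0<\eps\le1/4$ and put $\gamma:=\sqrt\eps/8$. We use the unnormalized
\begin{equation}\label{w}
 \mbox{length prior:}\qquad w(\ell):=\frac{\gamma}{\ell\log^2(e\ell)},
 \qquad w(\tau):=\prod_{q=1}^Kw(t_q-t_{q-1}).
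\end{equation}
The noise is modeled with a \emph{working variance} $\st^2$ such that
\begin{equation}\label{work}
 (1+\eps)\s^2\;\le\;\st^2\;\le\;(1+2\eps)\s^2 .
\end{equation}
The level of a segment of length $\ell$ gets the improper constant density
$(\ell/2\pi\st^2)^{1/2}$. Integrating out the levels gives
\begin{align}
 \mbox{posterior:}&\qquad P(\tau|y)\;\propto\;
   w(\tau)\exp\big(-\|y-\Pi_\tau y\|^2/2\st^2\big),\label{post}\\
 \mbox{regression curve:}&\qquad \hat f:=\sum_\tau P(\tau|y)\,\Pi_\tau y .
   \label{curve}
\end{align}

\paradot{Conventions}
We write $\av{\cdot}$ for the posterior average over $\tau$, and $u\cdot v$
for the inner product. Logarithms are natural unless a base is shown. The
positive constants $C,c$ may change from line to line, and are absolute
unless stated otherwise. Throughout,
\[
 m:=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad L:=\log\frac nk,\qquad
 \Lambda:=\log\log\frac{16n}k\;>\;1 .
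\]
If $k$ lengths $\ell_q\ge1$ sum to $n$, concavity gives
\begin{equation}\label{jensen}
 \sum_{q=1}^k\log\log(16\ell_q)\;\le\;k\Lambda .
\end{equation}
In all proofs we rescale so that $\s=1$.

\section{Quantities of Interest and Main Results}\label{secQI}

\paradot{Valleys}
Consider a segmentation with lengths $\bl=(\ell_1,\dots,\ell_k)$ and a scale
$x\ge1$. A maximal run of consecutive segments of length at most $x$ is a
\emph{valley at scale $x$} if it contains neither the first nor the last
segment. A valley is thus flanked on both sides by segments longer than $x$.
With $v(x)$ the number of valleys, define the
\[
 \mbox{complexity:}\qquad H(\bl):=\int_1^\infty v(x)\,\frac{dx}x .
\]
For $x<\ell_{\max}$, the segments longer than $x$ form $v(x)+1$ maximal
runs, so
\[
 v(x)+1=\#\{q:\ell_q>x\}-\#\{q<k:\min(\ell_q,\ell_{q+1})>x\}.
\]
Integration gives
\begin{equation}\label{Hprod}
 e^{H(\bl)}=\frac{\prod_{q\le k}\ell_q}
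 {\ell_{\max}\prod_{q<k}\min(\ell_q,\ell_{q+1})},
\end{equation}
which is equivalent to (\ref{Htv}). Since $v(x)\le m$ and $v(x)\le n/x$,
\begin{equation}\label{Hmax}
 \int_{n/k}^\infty v(x)\,\frac{dx}x\le k
 \qquad\mbox{and}\qquad H(\bl)\le mL+k .
\end{equation}

\paradot{Examples}
If the lengths are equal, or first increase and then decrease, then $H=0$.
If $m$ segments of length $d$ separate $m+1$ segments of length $D\ge d$,
then $H=m\log(D/d)$. The lengths $(D,1,d,1,D)$ with $d\le D$ give
$H=\log D+\log d$. Here the second spike is cheaper because it lies near the
first.

\paradot{Main results}
The first two theorems hold for all $1\le k\le n$ and $0<\eps\le1/4$.

\begin{theorem}[Risk of the regression curve]\label{thmUp}
Let $\st$ satisfy (\ref{work}). If $f$ is constant on the segments of a
segmentation with lengths $\bl=(\ell_1,\dots,\ell_k)$, then
\[
 \E\|\hat f-f\|^2\;\le\;\s^2\big[(2+C\eps)H(\bl)+C\eps^{-3}k\Lambda\big].
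\]
\end{theorem}

Let $\F(\bl)$ be the set of $f$ that are constant on the segments of some
segmentation whose $k$ lengths satisfy $\ell_q/2\le\ell_q'\le2\ell_q$.

\begin{theorem}[Lower bound for given lengths]\label{thmLow}
For all positive integers $\ell_1,\dots,\ell_k$ with sum $n$,
\[
 \inf_g\sup_{f\in\F(\bl)}\E\|g(y)-f\|^2\;\ge\;
 \s^2\big[(2-2\eps)H(\bl)-C\eps^{-2}k\Lambda\big].
\]
\end{theorem}

By (\ref{Hprod}), changing each length by a factor of at most two changes
$H$ by at most $2k\log2$. The two theorems therefore match. In particular,
the minimax risk over $\F(\bl)$ is $(2+o(1))\s^2H(\bl)$ whenever
$H(\bl)/(k\Lambda)\to\infty$. The curve $\hat f$ uses neither $k$ nor $\bl$.

\begin{theorem}[Minimax risk]\label{thmMM}
\begin{enumerate}
\item[(a)] $\R(n,2)=(2+o(1))\s^2\log\log n$ as $n\to\infty$.
\item[(b)] $\R(n,k)=(2+o(1))\s^2\lfloor(k-1)/2\rfloor\log(n/k)$, uniformly
in $k\ge3$ as $n/k\to\infty$.
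\item[(c)] Let $3\le k_n=o(n)$ and $\eps=(\log(n/k_n))^{-1/4}$. Then
$\sup_{f\in\F_k}\E\|\hat f-f\|^2=(1+o(1))\R(n,k)$ uniformly in
$3\le k\le k_n$. This holds for $\st$ as in (\ref{work}), and also for the
data-based $\st$ of Section \ref{secHP}, which does not use $\s$.
\end{enumerate}
\end{theorem}

Since $H=0$ for $k=2$, part (a) shows that the iterated logarithm cannot be
dropped from Theorem \ref{thmUp}, whatever the estimator.

The last theorem concerns the prior of \cite{Hut}. There $K$ is uniform on
$\{1,\dots,k_{\max}\}$, the segmentation is uniform given $K$, and the
levels are independent with a density $\varphi$. Let $\tilde f$ be the
resulting posterior mean under Gaussian noise of variance $\st^2$, either
averaged over $K$ or conditioned on the most probable $K$.

\begin{theorem}[The uniform prior is not minimax]\label{thmUni}
Fix $\s$ and $\st^2\in[\s^2,2\s^2]$. Fix a continuous positive density
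$\varphi$ that is symmetric and unimodal about $\nu$, such as a Gaussian or
Cauchy density. For $k\ge3$, $n/k\to\infty$ and any $k_{\max}\le n$,
\[
 \sup_f\E\|\tilde f-f\|^2\;\ge\;\big(\tfrac52-o(1)\big)\R(n,k),
\]
where the supremum is over the $f\in\F_k$ with values in $\{\nu,\nu+\s\}$.
\end{theorem}

\section{Risk of the Regression Curve}\label{secUp}

\paradot{Notation}
Let $S=\{0=s_0<\dots<s_k=n\}$ be the segmentation in Theorem \ref{thmUp}. We
call its segments \emph{true}. For any segmentation $\tau$ put
\[
 b(\tau):=\|f-\Pi_\tau f\|^2,\qquad X(\tau):=\xi\cdot(f-\Pi_\tau f),\qquad
 N(\tau):=\|\Pi_\tau\xi\|^2 .
\]
Then
\begin{equation}\label{dec}
 \|\Pi_\tau y-f\|^2=b+N,\qquad \|y-\Pi_\tau y\|^2=\|\xi\|^2+b+2X-N .
\end{equation}
The central object is the
\[
 \mbox{noise-free evidence:}\qquad
 Z(\alpha):=\sum_\tau w(\tau)\,e^{-\alpha b(\tau)/2}.
\]
It is non-increasing and log-convex in $\alpha$. Put $\eta:=\eps^2$.

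\paradot{From evidence to risk}
The following reduction holds for any non-negative weights $w(\tau)$, not
all zero. It allows $\st$ to depend on the data.

\begin{proposition}\label{propRed}
Suppose that a random variable $\Gamma\ge0$ and numbers $D_1,D_2$ satisfy
\begin{enumerate}
\item[(i)] $2|X(\tau)|\le\eta b(\tau)+\Gamma/\eta$ whenever $w(\tau)>0$,
\item[(ii)] $\sum_\tau(2/\sqrt\eps)^{K(\tau)}w(\tau)e^{-\alpha b(\tau)/2}
 \le e^{D_1}Z(\alpha)$ for all $\alpha>0$,
\item[(iii)] $Z(\eta)\le e^{D_2}Z(2)$.
\end{enumerate}
Let $\Omega$ be the event (\ref{work}). Then
\[
 \E\big[\|\hat f-f\|^2\,1_\Omega\big]\;\le\;
 (2+C\eps)D_2+C\eps^{-1}D_1+C\eps^{-3}(1+\E\Gamma).
\]
\end{proposition}

\begin{proof}
By convexity and (\ref{dec}), $\|\hat f-f\|^2\le\av b+\av N$. Define
\[
 Y(\alpha):=\sum_\tau w(\tau)\,e^{-\alpha b/2+(1-\eps/4)N/2},\qquad
 U:=\log\sum_{\alpha}\frac{Y(\alpha)}{Z(\alpha)},
\]
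where the second sum runs over the grid $\{\eta,2\eta,\dots\}\cap(0,1]$.
As $N(\tau)$ is $\chi^2$ with $K$ degrees of freedom,
$\E e^{(1-\eps/4)N/2}=(2/\sqrt\eps)^K$. So (ii) and Jensen's inequality give
$\E U\le D_1+\log(1/\eta)$. Also $U\ge0$.

We now work on $\Omega$, where $\beta:=1/\st^2$ satisfies
$\beta\le1-\eps/2$ and $\beta-2\eta\ge\max(\frac12,1-3\eps)$. The posterior
is proportional to $W(\tau):=w(\tau)e^{\beta(N-b-2X)/2}$. By (i),
\begin{equation}\label{sand}
 w\,e^{-(\beta+\eta)b/2-\Gamma/2\eta}\;\le\;W\;\le\;
 w\,e^{-(\beta-\eta)b/2+\beta N/2+\Gamma/2\eta}.
\end{equation}
For the bias, Jensen's inequality, (\ref{sand}) and (iii) give
\[
 \frac{\beta-2\eta}2\av b\le\log\av{e^{(\beta-2\eta)b/2}}
 \le\frac\Gamma\eta+\log\frac{Y(\eta)}{Z(\beta+\eta)}
 \le\frac\Gamma\eta+U+D_2 .
\]
For the noise, let $\alpha$ be the largest grid point not exceeding
$\beta-\eta$. Then $\alpha\ge\frac12$ and $\beta+\eta\le\alpha+3\eta$. Since
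$\beta+\eps/4\le1-\eps/4$,
\[
 \frac\eps8\av N\le\log\av{e^{\eps N/8}}
 \le\frac\Gamma\eta+\log\frac{Y(\alpha)}{Z(\alpha+3\eta)}
 \le\frac\Gamma\eta+U+\log\frac{Z(\alpha)}{Z(\alpha+3\eta)} .
\]
By log-convexity, the last term is at most
\[
 \frac{3\eta}{\alpha-\eta}\log\frac{Z(\eta)}{Z(\alpha)}\;\le\;7\eta D_2 .
\]
Hence $\av b+\av N\le(2+C\eps)D_2+C\eps^{-1}(U+\Gamma/\eta)$ on $\Omega$.
The right side is non-negative everywhere, and its expectation gives the
claim.
\end{proof}

We now verify (i), (ii) and (iii) for the prior (\ref{w}).

\paradot{The cross term}
Every non-zero piece of $f-\Pi_\tau f$ is attached to a true boundary. This
leaves little freedom to align it with the noise.

\begin{lemma}\label{lemX}
For each true segment, take the maximum of $(\sum_{t\in I}\xi_t)^2/|I|$ over
its initial subintervals $I$, and the maximum over its terminal
subintervals. Let $\Gamma$ be the sum of these $2k$ maxima. Then
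$X(\tau)^2\le\Gamma b(\tau)$ for all $\tau$, and $\E\Gamma\le Ck\Lambda$.
\end{lemma}

\begin{proof}
The vector $f-\Pi_\tau f$ vanishes on every segment of $\tau$ that lies
inside a true segment. The other segments of $\tau$ are cut by $S$ into
pieces on which it is constant. Each piece is an initial or terminal
subinterval of a true segment, and each true segment contains at most one
piece of each kind. Cauchy--Schwarz gives the first claim.

Let $T_j$ be a random walk with standard normal steps. The maximal
inequality gives $P(\max_{j\le2^{i+1}}T_j^2\ge2^ix)\le2e^{-x/4}$. Summing
over $0\le i\le\log_2\ell$,
\[
 P\big(\max_{j\le\ell}T_j^2/j\ge x\big)\le2(1+\log_2\ell)e^{-x/4}.
\]
So this maximum has mean at most $C\log\log(16\ell)$. Now use
(\ref{jensen}).
\end{proof}

\paradot{Surplus boundaries}
Subdividing a true segment does not change $b$, and the total prior weight
of such subdivisions is small.

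\begin{lemma}\label{lemSur}
Condition (ii) holds with $D_1=k\log(48/\eps)+2k\Lambda$.
\end{lemma}

\begin{proof}
Put $\bar w(\ell):=(2/\sqrt\eps)w(\ell)=1/(4\ell\log^2(e\ell))$, and let
$\bar w(\tau)$ be the corresponding product. Note that
$\sum_\ell\bar w(\ell)\le\frac12$. If an interval of length $d$ is divided
into $r$ parts, one of them has length at least $d/r$, and its length is
determined by the others. So the total $\bar w$-weight of all divisions of
the interval is at most
\begin{equation}\label{subdiv}
 \sum_{r\ge1}r\cdot\frac r{4d}\cdot2^{-(r-1)}=\frac3d=12\log^2(ed)\,\bar w(d).
\end{equation}
Form the \emph{skeleton} $\tau^\circ$ of $\tau$ by keeping, in each closed
interval $[s_{q-1},s_q]$, only the first and last point of $\tau$. This only
merges segments inside true segments, so $b(\tau^\circ)=b(\tau)$. Also
$K(\tau^\circ)<2k$. Every $\tau$ with skeleton $\tau^\circ$ arises by
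dividing the segments of $\tau^\circ$ that lie inside true segments, and
there is at most one of these per true segment. By (\ref{subdiv}) and
(\ref{jensen}), these $\tau$ have total $\bar w$-weight at most
\[
 \bar w(\tau^\circ)\prod_q12\log^2(e\ell_q)\le
 (4/\eps)^k\,12^k\,e^{2k\Lambda}\,w(\tau^\circ).
\]
Multiply by $e^{-\alpha b(\tau^\circ)/2}$ and sum over skeletons.
\end{proof}

\paradot{Inserting the true boundaries}
This is the step at which $H$ appears.

\begin{lemma}\label{lemIns}
Condition (iii) holds with $D_2=H(\bl)+k\log(64/(\eta\gamma))+4k\Lambda$.
\end{lemma}

\begin{proof}
Fix $\tau$ and let $J:=\{j:s_j\notin\tau\}$. For $j\in J$, let $\delta_j$ be
the jump of $f$ at $s_j$, and let $r_j\ge1$ be the distance from $s_j$ to
the nearest other point of $\tau\cup S$. Put $\rho:=\eta/8$. Choose integers
$s_j'$ with $|s_j'-s_j|\le\rho r_j$, and set
\[
 \tau':=\tau\cup\{s_j':j\in J\}.
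\]
There are at least $\prod_{j\in J}\rho r_j$ choices.

\emph{Fit.} On the window $(s_j-r_j,s_j+r_j]$ the vector $\Pi_\tau f$ is
constant, while $f$ takes two values differing by $\delta_j$, each $r_j$
times. The squared error on this window is at least $\delta_j^2r_j/2$. Each
index lies in at most two windows, so
$b(\tau)\ge\frac14\sum_{j\in J}\delta_j^2r_j$. Moving the jumps of $f$ from
$s_j$ to $s_j'$ changes $f$ on disjoint intervals and yields a function
that is constant on the segments of $\tau'$. Therefore
\begin{equation}\label{fit}
 b(\tau')\le\sum_{j\in J}\delta_j^2\rho r_j\le\eta\,b(\tau)/2 .
\end{equation}

\emph{Weight.} Passing from $\tau\cup S$ to $\tau'$ changes at most $2k$
lengths, and increases none by more than a factor $5/4$. Hence
$w(\tau')\ge4^{-k}w(\tau\cup S)$.

Suppose $S$ cuts a segment $I$ of $\tau$ into $p\ge2$ pieces of lengths
$d_1,\dots,d_p$. The $r_j$ at these cuts are the numbers
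$\min(d_i,d_{i+1})$. By (\ref{Hprod}) and $|I|\ge\max_id_i$,
\begin{equation}\label{oneI}
 \frac{\prod_{i\le p}w(d_i)}{w(|I|)}\prod_{i<p}\min(d_i,d_{i+1})\;\ge\;
 \gamma^{p-1}\,e^{-H(d_1,\dots,d_p)}\prod_{i\le p}\log^{-2}(ed_i).
\end{equation}
A valley of $(d_1,\dots,d_p)$ at scale $x$ contains neither end piece, so it
consists of whole true segments. Its two flanks are longer than $x$ and lie
in the neighboring true segments. It is therefore a valley of $\bl$ at scale
$x$. Different $I$ give different valleys. Integrating over $x$,
\[
 \sum_IH(d_1,\dots,d_p)\;\le\;H(\bl).
\]
Each true segment contains at most two of all these pieces. Multiplying
(\ref{oneI}) over $I$ and using (\ref{jensen}), we get
\begin{equation}\label{weight}
 \sum_{\rm choices}w(\tau')\;\ge\;
 4^{-k}w(\tau\cup S)\prod_{j\in J}\rho r_j\;\ge\;
 (\rho\gamma/4)^k\,e^{-H(\bl)-4k\Lambda}\,w(\tau).
\end{equation}

\emph{Multiplicity.} Every point of $\tau'$ other than $s_j'$ has distance
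at least $(1-\rho)r_j$ from $s_j$. So $s_j'$ is the unique point of $\tau'$
nearest to $s_j$. Thus $\tau'$ and $J$ determine $\tau$ and all choices, and
each $\tau'$ arises at most $2^k$ times. By (\ref{fit}) and (\ref{weight}),
\[
 2^kZ(2)\ge\sum_\tau\sum_{\rm choices}w(\tau')e^{-b(\tau')}
 \ge(\rho\gamma/4)^k\,e^{-H(\bl)-4k\Lambda}\,Z(\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmUp}]
Lemma \ref{lemX} implies (i), since $2\sqrt{\Gamma b}\le\eta b+\Gamma/\eta$.
Insert Lemmas \ref{lemX}, \ref{lemSur} and \ref{lemIns} into Proposition
\ref{propRed}.
\end{proof}

The proof bounds $\av{\|\Pi_\tau y-f\|^2}$. So the step function
$\Pi_\tau y$, with $\tau$ drawn from the posterior, obeys the same risk
bound.

\section{The Lower Bound for Given Lengths}\label{secLow}

\paradot{Hiding one bump}
We start with a standard truncation argument.

\begin{lemma}\label{lemHide}
Let $u_1,\dots,u_M$ be unit vectors, $M\ge2$, and let $y=zu_J+\xi$, where
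$J$ is uniform and independent of $\xi$, and $z^2=2(1-\eps)\log M$.
\begin{enumerate}
\item[(a)] Any list of at most $M^{\eps/4}$ indices computed from $y$
contains $J$ with probability at most $2M^{-\eps^2/16}$.
\item[(b)] If the $u_j$ are orthogonal, the laws of $y$ and $\xi$ have total
variation distance at most $2M^{-\eps^2/16}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_j:=\exp(z\,y\cdot u_j-z^2/2)$ be the likelihood ratio of $J=j$
against pure noise, and let $p:=M^{-\eps^2/16}$. Given $J=j$, the variable
$\log Q_j$ is normal with mean $z^2/2$ and variance $z^2$. So
$Q_j>M^{1-\eps/2}$ has conditional probability at most $p$. Changing measure
on the complement bounds the probability in (a) by
$p+M^{-1}M^{1-\eps/2}M^{\eps/4}\le2p$.

For (b), take expectations under pure noise. The truncated ratios
$Q_j1\{Q_j\le M^{1-\eps/2}\}$ are independent, with means in $[1-p,1]$ and
second moments at most $M^{1-\eps/2}$. Hence
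$\E|M^{-1}\sum_jQ_j-1|\le2p+M^{-\eps/4}$. The total variation distance is
half of the left side.
\end{proof}

The rest of this section proves Theorem \ref{thmLow}. We construct a prior
on $\F(\bl)$ with about one random bit for each valley at each dyadic scale.

\paradot{Owners}
Order the segments by increasing length, breaking ties from left to right.
The \emph{owner} of a valley is its earliest segment in this order. For
$x\ge\ell_q$, the run of segments of length at most $x$ around segment $q$
grows with $x$. So the scales at which $q$ owns a valley form an interval
$[\ell_q,x_q)$, where $x_q:=\ell_q$ if there are none. Put
\[
 \mathcal I_q:=\{i\in\mathbb Z:\ \ell_q\le2^i,\ \ 2^{i+2}<\min(x_q,n/k)\},
 \qquad M_q:=2^{|\mathcal I_q|},
\]
and $B:=2\log(16n/k)$. At most $B$ different integers $i$ occur, and
$M_q\le n/k$. Also $|\mathcal I_q|\ge\log_2(\min(x_q,n/k)/\ell_q)-3$. Every
valley has exactly one owner, so (\ref{Hmax}) gives
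$H(\bl)\le\sum_q\log M_q+Ck$.

Call $q$ \emph{active} if $2M_q^{-\eps^2/16}\le B^{-4}$. An inactive $q$ has
$\log M_q\le C\eps^{-2}\Lambda$. For active $q$ put
$z_q^2:=2(1-\eps)\log M_q\le B$. Then
\begin{equation}\label{energy}
 (2-2\eps)H(\bl)-C\eps^{-2}k\Lambda\;\le\;
 \mathcal E:=\sum_{q\ \rm active}z_q^2\;\le\;kB .
\end{equation}
From now on $q$ and $q'$ denote active segments.

\paradot{The prior}
For each $q$ and each $i\in\mathcal I_q$, toss an independent fair coin. On
heads, shift the valley that $q$ owns at scale $2^{i+2}$, with all its
boundaries, to the right by $2^i$. Valleys always refer to the original
lengths, and the shifts add up.

A shift changes the length of a segment only if that segment flanks the
valley. For a segment of length $\ell$ this requires $2^i<\ell/4$. For each
$i$, at most one valley lengthens it and at most one shortens it. Its length
therefore changes by less than $\ell/2$. An owner has no strictly shorter
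neighbor, so it never flanks a valley and keeps its length.

Let $I_q$ be the shifted position of segment $q$, and put
\[
 u_q:=1_{I_q}/\sqrt{\ell_q},\qquad f:=\sum_qz_qu_q .
\]
Then $f\in\F(\bl)$ and $\|f\|^2=\mathcal E$. We call $z_qu_q$ the bump of
$q$. Given all coins except those of $q$, the interval $I_q$ is uniform over
$M_q$ candidate positions. They are disjoint, because their offsets are
distinct multiples of $2^{\min\mathcal I_q}\ge\ell_q$. Let $W_q$ be their
union. We need two properties.

First, \emph{each index lies in at most $2B$ of the sets $W_q$.} Consider
the $q$ with a given value $i$ of $\max\mathcal I_q$. They own different
valleys at scale $2^{i+2}$, so after shifting, their intervals $I_q$ are
separated by segments longer than $2^{i+1}$. Every point of $W_q$ has
distance less than $2^{i+1}$ from $I_q$. So at most two of these $W_q$
contain a given index.

Second, say that $q$ \emph{carries} $q'\ne q$ if some coin of $q$ moves
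$I_{q'}$. Then $q$ precedes $q'$ in our order. Each $q'$ is carried by at
most $B$ segments, one for each $i$. \emph{Carrying is transitive.} Indeed,
if $q'$ lies in a valley owned by $q$, then $q'$ owns valleys only at
smaller scales, and these are contained in that valley.

\paradot{The bumps cannot be located}
Let $g(y):=\E[f|y]$ be the Bayes estimator for this prior. Then
$\|g\|^2\le\mathcal E$, and its Bayes risk is $\mathcal E-\E[g\cdot f]$.
Consider the event
\[
 A_q:=\big\{(g\cdot u_q)^2>M_q^{-\eps/4}\|g1_{W_q}\|^2\big\}.
\]
If $q$ carries $n_q$ segments, we claim that
\begin{equation}\label{Aq}
 P(A_q)\le(1+n_q)B^{-4}.
\end{equation}
To prove this, keep the function $g$ fixed. Delete from the data the bumps
carried by $q$, one at a time, starting with the latest in our order. When
deleting $q'$, condition on all coins except those of $q'$. By transitivity,
all bumps carried by $q'$ are already gone. Hence the other remaining bumps
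are fixed, and so are $I_q$ and $W_q$. By Lemma \ref{lemHide}(b), the
deletion changes the probability of $A_q$ by at most $B^{-4}$.

After all deletions, condition on all coins except those of $q$. Now $W_q$
and all bumps except that of $q$ are fixed. By Bessel's inequality, at most
$M_q^{\eps/4}$ candidate positions satisfy the inequality defining $A_q$.
Lemma \ref{lemHide}(a) bounds the remaining probability by $B^{-4}$. This
proves (\ref{Aq}).

\paradot{The Bayes risk}
Since $\sum_qn_q\le kB$, (\ref{Aq}) gives $\sum_qz_q^2P(A_q)\le2k/B^2$. We
also have $\sum_q(g\cdot u_q)^2\le\mathcal E$,
$\sum_q\|g1_{W_q}\|^2\le2B\mathcal E$ and $M_q^{-\eps/4}\le B^{-4}$. Split
each term of $g\cdot f=\sum_qz_q\,g\cdot u_q$ according to whether $A_q$
occurs. Cauchy--Schwarz yields
\[
 \E[g\cdot f]\le\Big(\frac{2k}{B^2}\Big)^{1/2}\mathcal E^{1/2}
 +\mathcal E^{1/2}\Big(\frac{2B\mathcal E}{B^4}\Big)^{1/2}
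 \le2k\sqrt{2/B}\le2k .
\]
The Bayes risk is therefore at least $\mathcal E-2k$. It bounds the minimax
risk from below, so Theorem \ref{thmLow} follows from (\ref{energy}). \qed

\section{The Minimax Risk}\label{secMM}

This section proves Theorem \ref{thmMM}.

\paradot{Three or more segments}
Here $m\ge k/4$. Take $\eps=L^{-1/4}$, so that $\eps^{-3}k\Lambda=o(mL)$.
Every $f\in\F_k$ is constant on a segmentation with exactly $k$ segments.
Theorem \ref{thmUp} and (\ref{Hmax}) give $\R(n,k)\le(2+o(1))mL$.
Conversely, let $m$ segments of length one separate $m+1$ nearly equal long
segments. Then $\F(\bl)\subseteq\F_k$, and $H(\bl)\ge m\log(n/2k)$ for large
$n/k$. Theorem \ref{thmLow} gives the matching lower bound, proving (b).

The $\eps$ in (c) tends to zero and satisfies $\eps^{-3}\le L^{3/4}$ for all
$k\le k_n$. So the same upper bound holds uniformly. For data-based $\st$,
use Proposition \ref{propSig} below, which applies since $k_n/n=o(\eps)$.

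\paradot{Two segments, lower bound}
Fix $\eps$. Let $M:=\lfloor\log_4n\rfloor$ and $u_j:=2^{-j}1_{(0,4^j]}$ for
$0\le j<M$. Take $f=zu_J\in\F_2$ as in Lemma \ref{lemHide}. The Gram matrix
$(2^{-|i-j|})$ has norm at most $3$, and the Bayes estimator has
$\|g\|\le z$. So at most $3/\eps^2$ indices satisfy $g\cdot u_j>\eps z$. By
Lemma \ref{lemHide}(a), with probability tending to one $J$ is not among
them, and then $\|g-f\|\ge(1-\eps)z$. Hence
$\R(n,2)\ge(2(1-\eps)^3-o(1))\log\log n$.

\paradot{Two segments, upper bound}
We apply Proposition \ref{propRed} with different weights. The segmentation
$\{0,t,n\}$, which we identify with $t$, gets weight $1/\min(t,n-t)$ for
$0<t<n$. All others get weight zero. Let $f$ jump by $\delta$ at $s$, where
$\delta=0$ is allowed. Condition (ii) holds with $D_1=\log(4/\eps)$.

For $t\ge s$, the vector $h_t:=f-\Pi_tf$ is supported on $(0,t]$ and sums to
zero. For $t'\ge t$, the difference $h_{t'}-h_t$ is constant on $(0,t]$, so
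$h_t\cdot h_{t'}=b(t)$. Thus $(X(t))_{t\ge s}$ is distributed as a Brownian
motion $\mathsf B$ observed at the times $b(t)$. The same holds for
$t\le s$. The variable $\sup_{x\ge0}(2\mathsf B_x-\eta x)$ is exponential
with mean $2/\eta$. So (i) holds with $\Gamma:=\eta\max_t(2|X(t)|-\eta b(t))$
and $\E\Gamma\le8$.

For (iii), put $r:=\min(s,n-s)$ and $d:=\min(r,\max(1,\delta^{-2}))$. As in
the proof of Lemma \ref{lemIns},
\[
 \tfrac12\delta^2\min(|t-s|,r)\le b(t)\le\delta^2|t-s| .
\]
The terms with $|t-s|\le d/2$ give $Z(2)\ge cd/r$. Splitting the sum at
$|t-s|=r/2$,
\[
 Z(\eta)\le\frac2r\sum_{|j|\le r/2}e^{-\eta\delta^2|j|/4}
 +Ce^{-\eta\delta^2r/8}\log n\;\le\;\frac{Cd\log n}{\eta r}.
\]
So (iii) holds with $D_2=\log\log n+\log(C/\eta)$, and
$\R(n,2)\le(2+C\eps)\log\log n+C\eps^{-3}$. Letting $n\to\infty$ and then
$\eps\to0$ in both bounds proves (a). \qed

\section{The Uniform Boundary Prior}\label{secUni}

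We prove Theorem \ref{thmUni}. Under the uniform prior, a short bump costs
about $2L$ in log-probability for its two boundaries. It costs another $L/2$
because it splits a long segment and so creates one more precisely
determined level. Bumps of squared norm just below $5L$ are therefore missed.

By translation we take $\nu=0$. In this section constants may depend on
$\varphi$, and $L$ is large. Put $\beta:=1/\st^2\in[\frac12,1]$.

\paradot{The function}
Fix $0<\delta<1$, and put $a:=\lfloor(5-\delta)L\rfloor$ and
$D:=\lfloor n/(m+1)\rfloor\ge e^L$. Let $f=1$ on the $m$ bumps $(iD,iD+a]$,
$1\le i\le m$, and $f=0$ elsewhere. Then $f\in\F_k$ and $\|f\|^2=ma$.

A bump is \emph{hit} by $\tau$ if it meets a segment of length at most
$L^2$. Let $j(\tau)$ be the number of bumps hit. The average of $f$ over any
longer segment is at most $a/D+2a/L^2\le C/L$. Hence
\begin{equation}\label{proj}
 \|\Pi_\tau f\|^2=f\cdot\Pi_\tau f\le a\,j(\tau)+Cm .
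\end{equation}

\paradot{Posterior odds}
Let $\tau_0=\{0,n\}$. The posterior odds of $\tau$ against $\tau_0$ are at
most
\[
 \omega(\tau):=\binom{n-1}{K-1}^{-1}\frac{E(\tau)}{E(\tau_0)},\qquad
 E(\tau):=\prod_I\int e^{\beta\sum_{t\in I}(\mu y_t-\mu^2/2)}
 \varphi(\mu)\,d\mu,
\]
where $I$ runs over the segments of $\tau$. These odds bound $P(\tau|y)$.
They also bound the probability of $\tau$ given the most probable $K$, since
that $K$ is at least as probable as $\tau_0$. We will show that
\begin{equation}\label{goal}
 \sum_{\tau:\,j(\tau)\ge\delta m}\omega(\tau)\to0\quad\mbox{in probability.}
\end{equation}

Let $G$ be the event that the mean of $y$ lies in $[-2,2]$, that
$\Gamma\le k\sqrt L$, and that $N(\tau)\le12K\log(en/K)$ for all $\tau$.
Here $\Gamma$ is as in Lemma \ref{lemX}. We have $P(G)\to1$. For $\Gamma$
use Markov's inequality. For $N$ use
$P(\chi^2_K\ge x)\le2^{K/2}e^{-x/4}$, which with a union bound gives failure
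probability at most $\sum_{K\le n}(en/K)^{-K}\to0$.

On $G$ we have $E(\tau_0)\ge c/\sqrt n$. Since $\varphi$ is bounded,
$E(\tau)\le C^Ke^{\|\Pi_\tau y\|^2/2}\prod_I|I|^{-1/2}$. Both
$|\xi\cdot f|$ and $|X(\tau)|$ are at most $\sqrt\Gamma\|f\|$. So on $G$,
by (\ref{proj}),
\[
 \|\Pi_\tau y\|^2=\|\Pi_\tau f\|^2+2(\xi\cdot f-X)+N
 \le a\,j(\tau)+CkL^{3/4}+N .
\]
For $x\ge K$ we have
$\E[e^{N/2}1\{N\le x\}]\le e^{K/2}\,\E e^{(1-K/x)N/2}=(ex/K)^{K/2}$.
Altogether,
\begin{equation}\label{odds}
 \E[\omega(\tau)1_G]\le e^{aj(\tau)/2+CkL^{3/4}}\sqrt n\,
 \Big(\frac Kn\Big)^{K-1}\Big(C\log\frac{en}K\Big)^{K/2}\prod_I|I|^{-1/2}.
\end{equation}
To sum this over $\tau$ we use, for positive integers $d_i$,
\begin{equation}\label{comp}
 \sum_{d_1+\dots+d_r=d}\ \prod_id_i^{-1/2}\le C^rd^{-1/2}(d/r)^{(r-1)/2}.
\end{equation}
To see this, single out a part of length at least $d/r$. Multiply by
$e^r\prod e^{-rd_i/d}\ge1$, with the product over the other parts, and sum
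those freely using $\sum_{\ell\ge1}\ell^{-1/2}e^{-r\ell/d}\le\sqrt{\pi d/r}$.
We now treat three ranges of $K$.

\paradot{Few segments}
Let $K\le kL^2$ and $p:=CL^3e^{-L}$. Then
\[
 (K/n)^{K-1}(C\log(en/K))^{K/2}\le C\sqrt{\log(en)}\;p^{K-1}.
\]
As $\log(en)\le k+L$, the prefactor is absorbed in $e^{CkL^{3/4}}$.

Suppose that $j\ge1$ bumps are hit. Choose these bumps, and one short
segment meeting each, in at most $2^m(2L^4)^j$ ways. The short segments use
$2j$ boundaries and leave $j+1$ gaps. Each gap has length at least $e^L/2$,
and one has length at least $n/(2k)$. By (\ref{comp}), the divisions of a
gap of length $d$ contribute at most
\[
 \sum_{r\ge1}p^{r-1}C^rd^{-1/2}(d/r)^{(r-1)/2}\le Cd^{-1/2}e^{Cp^2d},
\]
where we used $(x/i)^{i/2}\le2^{-i}e^{2x}$. Since $p^2n\le Ck$, the sum of
(\ref{odds}) over these $\tau$ is at most
\[
 \exp\big(j(a/2-2L-L/2)+CkL^{3/4}\big)\le\exp\big(-\delta jL/2+CkL^{3/4}\big).
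\]
The sum over $j\ge\delta m$ tends to zero, because $m\ge k/4$.

\paradot{Many segments}
Let $kL^2<K\le c_0n$. By (\ref{comp}), the sum of (\ref{odds}) over all
$\tau$ with $K$ segments is at most
$e^{CkL}[C(K/n)^{1/4}\log^{1/2}(en/K)]^K$. For a small constant $c_0$ this
is at most $e^{CkL-K}$. The sum over $K>kL^2$ tends to zero.

\paradot{Linearly many segments}
Let $Q$ be the law of $y$ under the prior with $k_{\max}=n$ and unit noise
variance, restricted to $K>c_0n$ without renormalizing. Under $Q$, the
squared norm of the signal is at least a sum of $\lceil c_0n\rceil$
independent squared levels. For some $c_1>0$ this sum exceeds $2c_1n$ except
with probability $e^{-cn}$. The lower tail bound for the non-central
$\chi^2$ distribution then gives $Q(\|y\|^2\le(1+c_1)n)\le e^{-cn}$.

Under the true law $P_f$ this event has probability tending to one, since
$\|f\|^2=o(n)$. By Markov's inequality, $dQ/dP_f\le e^{-cn/2}$ with
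probability tending to one. If $P_0$ is the law of pure noise, then
$\log(dP_f/dP_0)=\xi\cdot f+\|f\|^2/2=o(n)$ in probability. On $G$,
H\"older's inequality gives
\[
 \sum_{\tau:\,K>c_0n}\omega(\tau)\le Cn^{3/2}(dQ/dP_0)^\beta ,
\]
which tends to zero in probability. This completes the proof of
(\ref{goal}).

\paradot{The risk}
Let $\av\cdot$ now refer to the posterior that defines $\tilde f$. By
(\ref{goal}), $\E\av j\le(\delta+o(1))m$. Given $\tau$, the posterior mean
of a level lies between $0$ and the segment average of $y$. This follows by
reflecting the posterior density about each of these two points, as
$\varphi$ is symmetric and unimodal. Therefore
\[
 f\cdot\tilde f\le\av{f\cdot\Pi_\tau f}+\sum_{t:\,f_t=1}\av{|(\Pi_\tau\xi)_t|}.
\]
Put $V_t:=\max_{I\ni t}|I|^{-3/4}|\sum_{i\in I}\xi_i|$, with $I$ ranging
over intervals. Doob's inequality on dyadic blocks on either side of $t$
gives $\E V_t^2\le C$. We have $|(\Pi_\tau\xi)_t|\le V_t$ always, and
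$|(\Pi_\tau\xi)_t|\le V_t/\sqrt L$ if the bump containing $t$ is not hit. By
(\ref{proj}) and Cauchy--Schwarz,
$\E[f\cdot\tilde f]\le(C\sqrt\delta+o(1))ma$. Hence
\[
 \E\|\tilde f-f\|^2\ge\|f\|^2-2\E[f\cdot\tilde f]
 \ge(1-C\sqrt\delta-o(1))(5-\delta)mL .
\]
Let $\delta\to0$ and compare with Theorem \ref{thmMM}(b). \qed

\section{Determination of the Noise Variance}\label{secHP}

Hutter \cite{Hut} estimates $\s$ from the differences
$\Delta_t=y_{t+1}-y_t$. His quartile estimate $\hat\s$ is their
interquartile range divided by that of the $N(0,2)$ distribution.

\begin{proposition}\label{propSig}
There is an absolute $c>0$ such that, if $k\le c\eps n$, the bound of
Theorem \ref{thmUp} also holds for $\st^2:=(1+\frac32\eps)\hat\s^2$.
\end{proposition}

\begin{proof}
All but at most $k-1$ of the $\Delta_t$ equal $\xi_{t+1}-\xi_t$. These noise
differences are independent $N(0,2)$ along even $t$, and also along odd $t$.
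Apply the Dvoretzky--Kiefer--Wolfowitz inequality to both subsequences. For
small $c$ it gives $|\hat\s^2-1|\le\eps/8$, and hence (\ref{work}), outside
an event of probability $Ce^{-c'\eps^2n}$. Proposition \ref{propRed} covers
the event (\ref{work}).

On its complement we use a crude bound. The segmentation into single points
has weight $\gamma^n$ and no residual, and
$\sum_\tau w(\tau)\le\sum_{K\ge1}(2\gamma)^K\le1$. Jensen's inequality thus
gives $\av{\|y-\Pi_\tau y\|^2}\le2\st^2n\log(1/\gamma)$. Both quartiles lie
within the range of the noise differences, so $\st\le C\max_t|\xi_t|$. Hence
\[
 \|\hat f-f\|^2\le Cn\log(1/\gamma)\max_t\xi_t^2 .
\]
By Cauchy--Schwarz, the complement contributes at most
$Cn\log(en)\log(1/\gamma)e^{-c'\eps^2n/2}\le C\eps^{-3}$ to the risk.
\end{proof}

\section{The Algorithm}\label{secAlg}

The posterior (\ref{post}) is a product over segments, so the left and right
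recursions of \cite{Yao,BH,Hut} apply. No index for the segment number is
needed. With $\bar y_{ij}$ the average of $y$ on $(i,j]$, put
\[
 A_{ij}:=w(j-i)\exp\Big(-\frac1{2\st^2}\sum_{t=i+1}^j(y_t-\bar y_{ij})^2\Big).
\]
Starting from $\mathsf L_0=\mathsf R_n=1$, compute
\[
 \mathsf L_j=\sum_{i<j}\mathsf L_iA_{ij},\qquad
 \mathsf R_i=\sum_{j>i}A_{ij}\mathsf R_j,\qquad
 \hat f_t=\frac1{\mathsf L_n}\sum_{i<t\le j}\mathsf L_iA_{ij}\mathsf R_j\,\bar y_{ij}.
\]
Each $A_{ij}$ costs $O(1)$ operations, given partial sums of $y_t$ and
$y_t^2$. The difference $\hat f_{t+1}-\hat f_t$ involves only the terms with
$i=t$ or $j=t$. So the curve takes $O(n^2)$ arithmetic operations,
logarithms and exponentials, and $O(n)$ stored numbers.

\section{Extensions \& Outlook}\label{secExt}

\paradot{Piecewise polynomials}
Fix a degree $\kappa$, and let $f$ be a polynomial of degree at most
$\kappa$ on each segment, without continuity constraints. Let $\Pi_\tau$
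project onto such functions, and take $\gamma:=(\sqrt\eps/2)^{\kappa+1}/4$.

\begin{proposition}
In this setting Theorems \ref{thmUp}, \ref{thmLow} and \ref{thmMM}(b) hold,
with constants depending on $\kappa$.
\end{proposition}

\begin{proof}
The lower bounds are inherited, since the classes are larger. For the upper
bound, equivalence of norms shows that polynomials $p$ of degree at most
$\kappa$ satisfy
\begin{equation}\label{poly}
 \max_{|t|\le2r}p(t)^2\le\frac{C}{r}\sum_{t=1}^rp(t)^2\qquad(r>\kappa).
\end{equation}
So on $r$ consecutive points, the maximum and the total variation of $p$ are
at most $C\|p\|/\sqrt r$. For $r\le\kappa$ this is trivial. Summation by
parts then gives Lemma \ref{lemX} with $C\Gamma$ in place of $\Gamma$.

Now $N(\tau)$ has at most $(\kappa+1)K$ degrees of freedom. So
$(2/\sqrt\eps)^{\kappa+1}$ replaces $2/\sqrt\eps$ in (ii), and the function
$\bar w$ in Lemma \ref{lemSur} is unchanged.

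In Lemma \ref{lemIns}, let $\delta_j$ be the largest absolute difference, on
the window around $s_j$, of the two polynomials that meet there. By
(\ref{poly}), the squared error on this window is at least $c\delta_j^2r_j$
if $r_j>\kappa$. Take $\rho$ to be a sufficiently small constant times
$\eta$. Then $s_j'=s_j$ whenever $r_j\le\kappa$, and (\ref{fit}) holds with
the sum restricted to $r_j>\kappa$. The rest is unchanged.
\end{proof}

\paradot{Open questions}
Our upper bound needs an inflated variance. We do not know whether a
posterior mean that factorizes over segments attains the constant with
$\st=\s$. The constant for $k=2$ was attained with its own prior, and we
have not shown that one estimator attains all the constants of Theorem
\ref{thmMM} together. Theorem \ref{thmUni} is only a lower bound, and it
keeps the hyper-parameters fixed. The range where $k$ is proportional to $n$
remains open, as does the constant for continuous splines. Our remainder
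terms are not optimized, so the results do not rank the two priors at
moderate sample sizes.

\section{Summary}\label{secSum}

For Gaussian noise and $k=o(n)$ segments, we found the leading constant of
the minimax risk of piecewise constant regression. Up to a factor
$1+O(\eps)$ and an iterated-logarithm remainder per segment, the minimax
risk for lengths known within a factor of two is $2\s^2H$, where $H$ counts
valleys of short segments over all scales. A Bayesian regression curve with
a nearly scale-free length prior, a flat level prior and a slightly inflated
variance attains this in quadratic time, without knowing the number or the
lengths of the segments. For $3\le k=o(n)$, uniform priors on segment number
and boundaries with a fixed Gaussian or Cauchy level prior lose a factor of
at least $5/2$ asymptotically.

\end{document}
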